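# A short proof of the limit theorem for change point tests based on bounded transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dürre and Fried (2019) test for a change point by applying a cusum statistic to bounded transformations of standardized observations. Their main theorem identifies the null limit as a squared Bessel bridge, even if location and scale are estimated and the transformation is discontinuous. We give a short proof. One second moment bound, uniform over bounded weights, removes the estimated parameters from both the cusum process and the long run covariance estimator, without Taylor expansions, chaining or maximal inequalities. The printed statement omits some regularity conditions and is false without them. We supply these conditions and give counterexamples. All other hypotheses are kept or weakened.

## 1. Introduction

Robust change point tests have been built from signs (Page, 1955), spatial signs (Vogel and Fried, 2015) and M-residuals (Hušková and Marušiaková, 2012). Dürre and Fried (2019), abbreviated DF below, place such tests in a common framework.

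Let $X_1,\dots,X_T$ be observations of a stationary time series in $\mathbb R^p$, and let $\hat\mu,\hat\sigma$ estimate vectors $\mu,\sigma$ of marginal locations and positive scales. Write $D_v$ for the diagonal matrix with diagonal $v$. For a bounded function $\Psi:\mathbb R^p\to\mathbb R^s$ put

$$Z_t=D_\sigma^{-1}(X_t-\mu),\qquad Y_t=\Psi(Z_t),\qquad Y_{t,T}=\Psi\big(D_{\hat\sigma}^{-1}(X_t-\hat\mu)\big).$$

The long run covariance $U=\sum_{h\in\mathbb Z}\operatorname{Cov}(Y_t,Y_{t+h})$ is estimated by

$$\hat U=\frac1T\sum_{t,u=1}^T k\Big(\frac{t-u}{b_T}\Big)(Y_{t,T}-\bar Y_T)(Y_{u,T}-\bar Y_T)^\top,$$

where $k$ is a kernel, $b_T$ a bandwidth and $\bar Y_T$ the average of the $Y_{t,T}$. The test is based on

$$W_T^2(x)=G_T(x)^\top\hat U^{-1}G_T(x),\qquad G_T(x)=\frac1{\sqrt T}\sum_{t\le Tx}(Y_{t,T}-\bar Y_T),\qquad x\in[0,1].$$

We set $W_T^2=0$ if $\hat U$ is singular.

The difficulty in finding the limit of $W_T^2$ is the error $e_t=Y_{t,T}-Y_t$, which depends on the whole sample. DF split the sample space into five kinds of regions and expand $\Psi$ with a second order remainder. They go through this decomposition three times: for pointwise convergence, for tightness by fourth moments, and for $\hat U$.

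We replace all three calculations by the single statement

$$\sup_{w}\ \mathbb E\Big|\frac1{\sqrt T}\sum_{t=1}^T w_t(e_t-\bar e)\Big|^2\longrightarrow0, \tag{1}$$

where $w$ ranges over deterministic complex weights with $|w_t|\le1$. The weights $1\{t\le Tx\}$ take care of the cusum process. The weights $\exp(2\pi i\xi t/b_T)$ take care of $\hat U$, which is an integral of periodograms. Since the supremum in (1) is outside the expectation, its proof needs only finitely many variance bounds.

We know of no other proof of the theorem of DF, but several results are close. Dürre and Fried (2016) treat estimated standardizations in panels when $\Psi$ is smooth. For nonsmooth $\Psi$ the usual tool is equicontinuity of empirical processes, which is proved by chaining. The theorems of Andrews and Pollard (1994), Mohr (2020) and Scholze and Steland (2024) trade the mixing rate against bracketing numbers, so with $2p$ parameters the rate they require grows with $p$. The bracketing theorem of Dedecker et al. (2026) assumes geometric mixing, and Bücher (2015) treats indicators of orthants. Each of these routes would still need a separate argument for $\hat U$.

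Our ingredients are classical. Covering a $T^{-1/2}$-neighbourhood by a fixed number of small cubes is a device from the theory of M-estimation (Bickel, 1975). The time grid in Proposition 2 adapts Pólya's argument for monotone functions. Fourier representations of kernel estimators are used by Parzen (1957) and de Jong and Davidson (2000), and the cumulant calculation for known parameters follows Parzen (1957) and Andrews (1991). Our contribution is to reduce the theorem to (1) and to obtain (1) for all transformations of DF from one oscillation bound.

Section 2 states the theorem and compares its hypotheses with the printed ones. Section 3 checks them for the standard transformations. Appendix A contains the proof and Appendix B the counterexamples.

## 2. Theoretical results

Assumptions 1–4 are numbered as in DF and are implied by their counterparts there. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $C$ for constants that may change from line to line.

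**Assumption 1.** The sequence $(X_t)$ is strictly stationary and strongly mixing, with coefficients satisfying $\sum_{h\ge1}h^2\alpha_h<\infty$.

**Assumption 2.**

- a) $\Psi$ is bounded and measurable.
- b) $\det U>0$.
- c) $\Psi$ is of one of two types.
  - i) It is locally Lipschitz outside a finite, possibly empty set $A$. For some $0<\gamma<p$, we have $|\Psi'(x)|\le C|x-a|^{-\gamma}$ almost everywhere near each $a\in A$.
  - ii) It is locally constant outside finitely many hyperplanes of the form $\{x^{(j)}=c\}$.

The *singular set* $S$ is $A$ for type i) and the union of the hyperplanes for type ii). For type ii) we put $A=\emptyset$. If $p=1$, points count as hyperplanes.

**Remark 1.** Every function admitted by DF is of one of these types. Their case d) iv) is type ii). In their cases d) ii) and d) iii) the function is Lipschitz, so it is of type i) with $A=\emptyset$. Otherwise it is smooth apart from the point singularities of their case d) i), and the rate printed there gives $\gamma=1/2$. The spatial sign, which that case is meant to include, needs $\gamma=1$ and is covered here too. We make no assumption on second derivatives.

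**Assumption 3.** $\hat\mu-\mu=O_P(T^{-1/2})$ and $\hat\sigma-\sigma=O_P(T^{-1/2})$.

**Assumption 4.** The kernel $k:\mathbb R\to[-1,1]$ is even and integrable, has finitely many discontinuities, and is continuous at $0$ with $k(0)=1$. Its Fourier transform $\hat k(\xi)=\int k(x)e^{-2\pi ix\xi}\,dx$ is integrable. Moreover $b_T\to\infty$ and $b_T/T\to0$.

**Remark 2.** DF require $b_T/T^{1-\epsilon}\to0$ for some $\epsilon>0$. Their theorem lists only Assumptions 1–3, but Assumption 4 enters through $\hat U$.

The last assumption collects what is missing from the printed statement.

**Assumption 5.**

- a) $(1+|x^{(j)}|)\,|\partial_j\Psi(x)|\le C$ for all $j$ and almost all $x$ outside a bounded set.
- b) For all $r>0$, we have $P(|Z_1-a|\le r)\le Cr^p$ for each $a\in A$, and $P(|Z_1^{(j)}-c|\le r)\le Cr$ for each hyperplane $\{x^{(j)}=c\}$ in $S$.
- c) For each such hyperplane, $Z_1^{(j)}$ has no atoms in some neighbourhood of $c$.

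**Remark 3.**

- DF rely on a) and b) tacitly in the proof of their Proposition 2. Their terms $G_1$ and $G_2$ require control of $x^{(j)}\partial_j\Psi(x)$ and $\partial_j\Psi(x)$ for each $j$, whereas their Assumption 2c) bounds only the sum $\sum_jx^{(j)}\partial_j\Psi(x)$. Their estimates for $A_{j,1,1}$ and $E_j$ use the probability bounds in b).
- For $p=1$, part a) follows from the printed condition.
- Parts b) and c) are void if $\Psi$ is Lipschitz. They hold for every $\Psi$ if $X_1$ and its coordinates have bounded densities.
- None of the three parts can simply be deleted. Appendix B shows that the printed theorem fails in each case. We do not claim that the rates in b) are the weakest possible.

**Theorem 1.** *Under Assumptions 1–5,*

$$\big(W_T^2(x)\big)_{x\in[0,1]}\ \xrightarrow{\ w\ }\ \Big(\sum_{i=1}^s BB_i(x)^2\Big)_{x\in[0,1]}\qquad\text{in }D[0,1],$$

*where $BB_1,\dots,BB_s$ are independent standard Brownian bridges.*

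The number of bridges is the dimension $s$ of the transformed observations. The upper limit $p$ in DF is a misprint.

## 3. Application

The table classifies the sign and Huber transformations of DF. As in their paper, redundant entries of matrix valued transformations are removed.

| Transformation | Type | Singular set |
|---|---|---|
| Multivariate Huber function and its cross product | i) | empty |
| Marginal Huber functions, their products and projections | i) | empty |
| Spatial sign and its cross product, $p\ge2$ | i), $\gamma=1$ | $\{0\}$ |
| Marginal signs | ii) | $\bigcup_j\{x^{(j)}=0\}$ |

All of them satisfy Assumption 5a). In the first and third rows, $\Psi$ is smooth and homogeneous of degree zero outside a ball, so $|\Psi'(x)|\le C/|x|$ there. In the second row, $\partial_j\Psi$ is bounded and vanishes for large $|x^{(j)}|$. In the last row it vanishes almost everywhere.

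Assumption 5 therefore places no restriction on the Huber tests. For the sign tests it only prevents the data from concentrating at the discontinuities. By the continuous mapping theorem, Theorem 1 justifies the asymptotic critical values that DF use for $\sup_xW_T^2(x)$.

## 4. Summary

The cusum process and the kernel estimator are both built from centred weighted sums. Bound (1) therefore removes the estimated standardization from both. Apart from boundedness, the form of $\Psi$ enters only through the oscillation bound of Lemma 1 below, so the theorem holds for any other transformation satisfying that bound. Removing the estimated parameters needs only $\sum_h\alpha_h<\infty$. The full mixing rate is used once, in the classical variance calculation for the kernel estimator with known parameters.

## References

Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

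Andrews, D.W.K., Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Int. Stat. Rev.* 62, 119–132.

Bickel, P.J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70, 428–434.

Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* 28, 1028–1037.

Dedecker, J., Kroll, M., Merlevède, F., Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

de Jong, R.M., Davidson, J. (2000). Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. *Econometrica* 68, 407–423.

Doukhan, P., Massart, P., Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

Dürre, A., Fried, R. (2016). Robust change-point detection in panel data. arXiv:1611.02571.

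Dürre, A., Fried, R. (2019). Robust change point tests by bounded transformations. arXiv:1905.06201.

Hušková, M., Marušiaková, M. (2012). M-procedures for detection of changes for dependent observations. *Comm. Statist. Simulation Comput.* 41, 1032–1050.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 349–382.

Mohr, M. (2020). A weak convergence result for sequential empirical processes under weak dependence. *Stochastics* 92, 140–164.

Page, E.S. (1955). A test for a change in a parameter occurring at an unknown point. *Biometrika* 42, 523–527.

Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* 28, 329–348.

Scholze, F.A., Steland, A. (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

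Vogel, D., Fried, R. (2015). Robust change detection in the dependence structure of multivariate time series. In: *Modern Nonparametric, Robust and Multivariate Methods*. Springer.

## Appendix A. Proofs

We quote two standard facts about mixing, both of which DF also use. Put $\alpha_0=1$.

- **Covariance inequality** (Ibragimov, 1962). If $\xi$ is a bounded real function of $(X_u)_{u\le t}$ and $\zeta$ is one of $(X_u)_{u\ge t+h}$, then $|\operatorname{Cov}(\xi,\zeta)|\le4\alpha_h\|\xi\|_\infty\|\zeta\|_\infty$.
- **Invariance principle** (Doukhan et al., 1994). Let $(\xi_t)$ be real, bounded, centred and strictly stationary, with summable strong mixing coefficients and long run variance $v>0$. Then $T^{-1/2}\sum_{t\le Tx}\xi_t$ converges weakly in $D[0,1]$ to $\sqrt v$ times a standard Brownian motion.

For $w\in\mathbb C^T$ and a sequence $y=(y_1,\dots,y_T)$ define

$$L(w,y)=\frac1{\sqrt T}\sum_{t=1}^Tw_t(y_t-\bar y)=\frac1{\sqrt T}\sum_{t=1}^T(w_t-\bar w)y_t .$$

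With $w^x_t=1\{t\le Tx\}$ we have $G_T(x)=L(w^x,Y)+L(w^x,e)$. We begin with the first summand, which involves no estimated parameters. Note that $U$ is a limit of covariance matrices, so it is positive definite by Assumption 2b).

**Proposition 1.** *The process $L(w^x,Y)$, $x\in[0,1]$, converges weakly to $U^{1/2}(BB_1,\dots,BB_s)^\top$.*

*Proof.* Let $\Sigma_T(x)=T^{-1/2}\sum_{t\le Tx}(Y_t-\mathbb EY_1)$. The invariance principle applies to $\lambda^\top\Sigma_T$ for every $\lambda\ne0$. Hence $\Sigma_T$ is tight, every limit point has continuous paths, and by the Cramér–Wold device its increment over $[x,y]$ is $N(0,(y-x)U)$. Increments of the limit over intervals separated by positive gaps are independent, because $\alpha_h\to0$. By continuity the same holds for adjacent intervals. So $\Sigma_T$ converges to a Brownian motion with covariance $U$. Finally, $L(w^x,Y)=\Sigma_T(x)-\frac{\lfloor Tx\rfloor}T\Sigma_T(1)$. ∎

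We turn to the estimated parameters. For $\theta=(m,d)\in\mathbb R^{2p}$ put $z_\theta=z+m+D_dz$. Then $Y_{t,T}=\Psi((Z_t)_{\hat\theta})$, where

$$\hat m^{(j)}=(\mu^{(j)}-\hat\mu^{(j)})/\hat\sigma^{(j)},\qquad \hat d^{(j)}=\sigma^{(j)}/\hat\sigma^{(j)}-1 .$$

Let $\rho=M/\sqrt T$ and $\Theta=[-\rho,\rho]^{2p}$. By Assumption 3, $\limsup_TP(\hat\theta\notin\Theta)$ is arbitrarily small for large $M$. It therefore suffices to prove the theorem for fixed $M$, with $\hat\theta$ replaced by $0$ on that event. From now on $\hat\theta\in\Theta$. Constants may depend on $M$, but not on $T$, on the weights or on the integer $n$ below. Let $q$ be the number of hyperplanes in $S$.

**Lemma 1.** *For each $n\in\mathbb N$ and all large $T$, the cube $\Theta$ can be partitioned into at most $n^{2p+q}$ cells $Q$, with measurable functions $0\le h_Q\le2\sup|\Psi|$, such that*

$$|\Psi(z_\theta)-\Psi(z_{\theta'})|\le h_Q(z)\quad(z\in\mathbb R^p,\ \theta,\theta'\in Q),\qquad \mathbb Eh_Q(Z_1)\le\frac{C}{n\sqrt T}.$$

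*Proof.* Put $g(x)=1+\sum_{a\in A}|x-a|^{-\gamma}$. Since $\gamma<p$, Assumption 5b) gives $\mathbb Eg(Z_1)<\infty$. By Assumptions 2c) and 5a), $\Psi$ is locally Lipschitz off $S$ and

$$(1+|x^{(j)}|)\,|\partial_j\Psi(x)|\le Cg(x)\quad\text{almost everywhere.}$$

Cut $\Theta$ into $n^{2p}$ congruent cubes. For a large constant $R$, call $z$ *near* if it is within $R\rho$ of $S$, and *far* otherwise. We define $h_Q$ by the bounds below, truncated at the trivial bound $2\sup|\Psi|$.

*Far points.* All $z_\theta$ lie in the open box given by $|x^{(j)}-z^{(j)}|<2\rho(1+|z^{(j)}|)$, $j=1,\dots,p$. On this box $|x-z|\le C\rho+2\rho|z-a|$ for $a\in A$, and $|x^{(j)}-z^{(j)}|\le C\rho+2\rho|z^{(j)}-c|$ for each hyperplane $\{x^{(j)}=c\}$ in $S$. So for large $R$ and $T$ the box around a far point misses $S$, and on it $|x-a|$ and $1+|x^{(j)}|$ are at least half their values at $z$. The mean value inequality for Lipschitz functions gives, for $\theta,\theta'$ in one cube,

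$$|\Psi(z_\theta)-\Psi(z_{\theta'})|\le\sum_{j=1}^p\frac{Cg(z)}{1+|z^{(j)}|}\,|z^{(j)}_\theta-z^{(j)}_{\theta'}|\le Cg(z)\frac\rho n .$$

Far points thus contribute at most $C\rho/n$ to $\mathbb Eh_Q(Z_1)$.

*Near points.* If $q=0$, then $S$ is empty, or $S$ is finite and $p\ge2$. The near points have probability $O(\rho^2)$, and the trivial bound finishes the proof.

Let $q\ge1$, so that $S$ is a union of hyperplanes and the near points have probability $O(\rho)$. Suppose first that $z_\theta$ and $z_{\theta'}$ lie strictly on the same side of every hyperplane. For type ii) the difference of the values of $\Psi$ is zero. For type i) we have $p=1$ and $|z_\theta-z_{\theta'}|\le C\rho$, so integrating $g$ bounds the difference by $C\rho^{1-\gamma}$. This case contributes $o(\rho)$.

Otherwise there is a hyperplane $\{x^{(j)}=c\}$ for which $z^{(j)}$ lies in the closed interval between $\tau(\theta)$ and $\tau(\theta')$, where $\tau(\theta)=(c-m^{(j)})/(1+d^{(j)})$. The values of $\tau$ on $\Theta$ lie in $[c-C\rho,c+C\rho]$. By Assumptions 5b) and c), this interval splits into $n$ subintervals, each containing $Z_1^{(j)}$ with probability at most $C\rho/n$. Subdivide the cubes according to which subinterval contains $\tau(\theta)$, for each of the $q$ hyperplanes. For a resulting cell, the present case occurs only on a union of $q$ strips of total probability at most $C\rho/n$. There we use the trivial bound. ∎

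Let $H$ be the function that Lemma 1 gives for $n=1$. Since $0\in\Theta$,

$$|\Psi(z_\theta)-\Psi(z)|\le H(z)\quad(\theta\in\Theta),\qquad \mathbb EH(Z_1)\le C/\sqrt T. \tag{2}$$

In particular $|e_t|\le H(Z_t)$. We write $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$.

**Proposition 2.** *We have*

- a) $\delta_T:=\sup\{\|L(w,e)\|_2:\ \max_t|w_t|\le1\}\to0$,
- b) $\sup_{x\in[0,1]}|L(w^x,e)|\to0$ *in probability.*

*Proof.* For bounded $f$ put $\nu(w,f)=T^{-1/2}\sum_tw_t\{f(Z_t)-\mathbb Ef(Z_1)\}$. A covariance at lag $h$ is at most $C\alpha_h$ in modulus, and by the Cauchy–Schwarz inequality also at most $C\,\mathbb E|f(Z_1)|$. Hence, for $|w_t|\le2$ and $|f|\le2\sup|\Psi|$,

$$\|\nu(w,f)\|_2^2\le C\sum_{h\ge0}\min\{\alpha_h,\ \mathbb E|f(Z_1)|\}. \tag{3}$$

By dominated convergence, the right side tends to zero as $\mathbb E|f(Z_1)|\to0$.

a) Fix $n$. In each cell of Lemma 1 choose a point $\theta_Q$, and put $f_Q(z)=\Psi(z_{\theta_Q})-\Psi(z)$. If $\hat\theta\in Q$, then $|e_t-f_Q(Z_t)|\le h_Q(Z_t)$. The weights $w_t-\bar w$ sum to zero and have modulus at most $2$, so on this event

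$$|L(w,e)|\le|\nu(w-\bar w,f_Q)|+\frac2{\sqrt T}\sum_th_Q(Z_t).$$

The last term has mean at most $C/n$. Whichever cell contains $\hat\theta$, it follows that

$$|L(w,e)|\le\frac Cn+\sum_Q\big(|\nu(w-\bar w,f_Q)|+2|\nu(1,h_Q)|\big).$$

The number of summands is bounded in $T$. Since $|f_Q|\le H$, each summand tends to zero in $L^2$ by (3), uniformly in $w$. Thus $\limsup_T\delta_T\le C/n$ for every $n$.

b) Fix $n$ and put $v^i=w^{i/n}-w^{(i-1)/n}$, so that $\bar v^i\le2/n$ for $T\ge n$. If $(i-1)/n\le x\le i/n$, then $0\le w^{i/n}-w^x\le v^i$, and (2) gives

$$|L(w^{i/n}-w^x,e)|\le\frac1{\sqrt T}\sum_t(v^i_t+\bar v^i)H(Z_t)\le\frac Cn+|\nu(v^i+\bar v^i,H)|.$$

Therefore

$$\sup_x|L(w^x,e)|\le\frac Cn+\sum_{i=1}^n\big(|L(w^{i/n},e)|+|\nu(v^i+\bar v^i,H)|\big).$$

The sum tends to zero in $L^2$ by a) and (3), and $n$ is arbitrary. ∎

Part a) is statement (1). It also controls the kernel estimator.

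**Proposition 3.** *$\hat U\to U$ in probability.*

*Proof.* Let $\tilde U$ be the estimator computed from the $Y_t$ in place of the $Y_{t,T}$.

*Removing the estimated parameters.* The function $k_0(x)=\int\hat k(\xi)e^{2\pi ix\xi}\,d\xi$ is continuous and vanishes at infinity. It equals $k$ almost everywhere, hence at every continuity point of $k$. Suppose first that $k=k_0$. With $\omega^\xi_t=\exp(2\pi i\xi t/b_T)$ and $*$ denoting the conjugate transpose,

$$\hat U=\int\hat k(\xi)\,L(\omega^\xi,Y+e)\,L(\omega^\xi,Y+e)^*\,d\xi .$$

The same formula without $e$ gives $\tilde U$. By (3), $\|L(\omega^\xi,Y)\|_2\le C$. The Cauchy–Schwarz inequality yields

$$\mathbb E|\hat U-\tilde U|\le(2C\delta_T+\delta_T^2)\int|\hat k(\xi)|\,d\xi\to0 .$$

In general $k-k_0$ vanishes outside a finite set, so it affects a bounded number of lags $t-u$. Each of them adds at most $CT^{-1}\sum_t\mathbb E|e_t|\le C/\sqrt T$ to this bound.

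*Known parameters.* It remains to show $\tilde U\to U$, and for this we may assume $\mathbb EY_1=0$. Since $k$ vanishes at infinity and $b_T/T\to0$,

$$\eta_T:=\frac1T\sum_{|h|<T}|k(h/b_T)|\to0 .$$

We have $\tilde U=T^{-1}\sum_{t,u}K_{tu}Y_tY_u^\top$, where $K$ arises from the matrix $\big(k((t-u)/b_T)\big)$ by subtracting the row and column means and adding the overall mean. These means are at most $\eta_T$ in modulus. Hence $T^{-2}\sum_{t,u}|K_{tu}|\le4\eta_T$ and, by dominated convergence,

$$\mathbb E\tilde U=\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)k\Big(\frac h{b_T}\Big)\operatorname{Cov}(Y_t,Y_{t+h})+O(\eta_T)\to U .$$

For the variance of an entry we use

$$\big|\operatorname{Cov}\big(Y_t^{(i)}Y_u^{(j)},Y_{t'}^{(i)}Y_{u'}^{(j)}\big)\big|\le C\alpha_{|t-t'|}\alpha_{|u-u'|}+C\alpha_{|t-u'|}\alpha_{|u-t'|}+|\kappa|,$$

where $\kappa$ is the joint cumulant of the four factors. Listing them as $\xi_1,\dots,\xi_4$ in time order,

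$$\kappa=\mathbb E(\xi_1\xi_2\xi_3\xi_4)-\mathbb E(\xi_1\xi_2)\mathbb E(\xi_3\xi_4)-\mathbb E(\xi_1\xi_3)\mathbb E(\xi_2\xi_4)-\mathbb E(\xi_1\xi_4)\mathbb E(\xi_2\xi_3).$$

Let $h$ be the largest of the three gaps between consecutive times. If it is an outer gap, every term contains a covariance across it, because the $\xi_l$ are centred. If it is the middle gap, the first two terms together form such a covariance and the other two contain one. Thus $|\kappa|\le C\alpha_h$. At most $CT(h+1)^2$ quadruples of times have largest gap $h$. Using $|K_{t'u'}|\le4$, we obtain

$$\operatorname{Var}\big(\tilde U^{(ij)}\big)\le\frac C{T^2}\sum_{t,u}|K_{tu}|+\frac CT\sum_{h\ge0}(h+1)^2\alpha_h\to0. \qquad ∎$$

*Proof of Theorem 1.* By Propositions 1 and 2b), $G_T$ converges weakly to $U^{1/2}(BB_1,\dots,BB_s)^\top$. By Proposition 3, $\hat U$ converges in probability to the invertible matrix $U$. Slutsky's lemma and the continuous mapping theorem give the claim. ∎

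## Appendix B. Counterexamples

This appendix is not needed for the proof. Each example satisfies the printed Assumptions 1–4 of DF. Throughout, the observations are i.i.d., $s=1$, $\mu=0$ and $\hat\sigma=\sigma=(1,\dots,1)^\top$. We use the Bartlett kernel with $b_T=T^{1/3}$.

**Example 1 (mass on the singular set).** Let $p=1$, $\Psi=\operatorname{sign}$, $P(X_t=0)=P(X_t=1)=1/2$ and $\hat\mu=-1/T$. Then $U=1/4$, but $Y_{t,T}=1$ for all $t$, so $G_T$ and $\hat U$ vanish identically. The same happens for $p=2$ with $\Psi(x)=1\{x\ne0\}$ if a zero coordinate is appended to $X_t$ and $\hat\mu$. In that version only Assumption 5b) is violated.

The other two examples share a construction. For $n\ge1$, assign distinct numbers $\epsilon_{n,B}\in I_n=(2^{-n-1},2^{-n})$ to the subsets $B\subset\{1,\dots,8^n\}$. Choose a smooth $\phi_n:\mathbb R\to[0,1]$ that vanishes outside $\mathbb Z+I_n$ and satisfies

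$$\phi_n(v+\epsilon_{n,B})=1\{v\in B\}\qquad\text{for all }B\text{ and }v=1,\dots,8^n.$$

Put $\phi_0=1$. Let $N_t$ take values in $\{0,1,\dots\}$ and, given $N_t$, let $V_t$ be uniform on $\{1,\dots,8^{N_t}\}$.

We consider $T=2^n$, and put $\hat\mu=0$ for other sample sizes. Let $\hat\epsilon=\epsilon_{n,B}<1/T$ with $B=\{V_t:t\le T/2,\ N_t=n\}$. With probability at least $1-1/T$, the $V_t$ with $N_t=n$ are distinct. We work on this event. There $\phi_n(V_t+\hat\epsilon)=1\{t\le T/2\}$ whenever $N_t=n$, while $\phi_m(V_t+\hat\epsilon)=0$ for all $m\notin\{0,n\}$.

**Example 2 (only Assumption 5a) is violated).** Let $\chi$ be smooth with support in $(1/2,2)$ and $\chi(1)=1$, and put

$$\Psi(x)=\sum_{n\ge0}\chi(4^{-n}x^{(1)})\,\phi_n\big(4^nx^{(2)}/x^{(1)}\big).$$

This function is smooth and bounded. Differentiation along rays acts only on $\chi$, so $\Psi'(x)^\top x$ and $x^\top\Psi''(x)x$ are bounded, as DF require.

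Take $X_t=(4^{N_t},V_t)$ with $P(N_t=n)\propto(n+1)^{-2}$, and $\hat\mu=(0,-\hat\epsilon)$. Then $Y_t=1\{N_t=0\}$, so $U>0$, and $e_t=1\{N_t=n,\ t\le T/2\}$. Hence $G_T(1/2)$ is of exact order $\sqrt T/n^2$ in probability. Since $0<\hat U\le Cb_T$ with probability tending to one, $W_T^2(1/2)\to\infty$ in probability along $T=2^n$.

**Example 3 (only Assumption 5c) is violated).** Put

$$\Psi(x)=1\{x^{(1)}>0\}+1\{x^{(1)}=0\}\sum_{n\ge1}\phi_n(x^{(2)}).$$

Take $X_t=(\pm2^{-N_t/2},V_t)$ with independent fair signs and $P(N_t=n)\propto2^{-n/2}$. Then $P(|X_1^{(1)}|\le r)\le Cr$ and $U=1/4$. For $\hat\mu=(T^{-1/2},-\hat\epsilon)$,

$$e_t=1\{X_t^{(1)}=T^{-1/2},\ t\le T/2\}-1\{0<X_t^{(1)}\le T^{-1/2}\}.$$

The contribution of the first indicator to $G_T(1/2)$ tends in probability to a positive constant, and that of the second tends to zero. Only $O_P(\sqrt T)$ of the $e_t$ are nonzero, so $\hat U-\tilde U=O_P(b_T/\sqrt T)$ and $\hat U\to1/4$ in probability. Along $T=2^n$, the weak limit of $W_T^2(1/2)$ is therefore $(BB_1(1/2)+c)^2$ with some $c>0$.
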